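# THE SHARP SIMULATION BUDGET FOR JAMES–STEIN SHRINKAGE TO DOMINATE MONTE CARLO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural-Informed Shrinkage Estimation (NISE) moves a Monte Carlo (MC) estimate of $J\ge3$ prices toward an independent prediction by the positive-part James–Stein rule. Its existing non-Gaussian guarantee has an additive error of order $N^{-1/4}$, where $N$ is the number of paths, and certifies a gain only for very accurate predictions. For the same estimator under the same third-moment assumption, we replace this error by a relative error of the optimal order $N^{-1/2}$. It follows that NISE strictly dominates MC for every prediction once $N\ge4\gamma_3^2/(J-2)^3+6J/(J-2)$, where $\gamma_3$ is the third absolute moment of the whitened payoff. We then determine the exact boundary of dominance in high dimension. For every $N$ above an absolute constant, the critical value of $\gamma_3/J^{3/2}$ converges to $1+\sqrt{N-1}$ as $J\to\infty$. Three moments are necessary: for one payoff law with all moments of order below three, dominance fails at every budget. The dominance guarantee also extends to a covariance estimated from pilot paths.

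## 1 INTRODUCTION

A vector of derivative prices can be computed by simulation, which is unbiased but noisy, or by a trained neural solver, which is cheap but may be badly wrong. Anonymous (2026) combines the two in NISE, a positive-part James–Stein estimator centered at the neural prediction. For Gaussian simulation errors, this rule has lower Mahalanobis risk than MC however poor the prediction is.

Payoffs are usually far from Gaussian. For payoffs with a finite whitened third moment $\gamma_3$, Theorem 2 of Anonymous (2026) bounds the excess risk of NISE over MC by

$$-\frac{(J-2)^2}{N\lambda+2J-2+3\gamma_3/(2\sqrt N)}+4\sqrt6\,\sqrt{J\gamma_3}\,N^{-1/4},\tag{1}$$

where $\lambda$ is the squared standardized error of the prediction. This expression is negative only when $\lambda=O(N^{-3/4})$. For a fixed imperfect prediction it is positive at all large budgets. It therefore leaves open whether any budget makes NISE better than MC for all predictions, and how large such a budget must be.

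We answer both questions without modifying the estimator. The paper makes four **contributions**.

- *Dominance for Every Prediction.* NISE retains a fraction $1-O(N^{-1/2})$ of the gain $(J-2)^2/(N\lambda+J)$, uniformly in $\lambda$ and with explicit constants (Theorem 1).
- *The Exact Threshold in High Dimension.* Put $\beta=\gamma_3/J^{3/2}$. For budgets above an absolute constant, the boundary between guaranteed dominance and possible failure converges to $N=1+(\beta-1)^2$ as $J\to\infty$ (Theorem 2).
- *Optimality in Every Dimension.* The relative error cannot be of smaller order than $N^{-1/2}$, and no moment of order below three can replace the third (Theorem 3).
- *Estimated Covariance.* Under the same assumption, dominance holds with high probability over an independent pilot estimate of the covariance (Theorem 4).

The main tool is a one-sided Taylor inequality that remains valid across the sphere where the James–Stein rule is not differentiable. Its remainder decays with the distance to the target at the same rate as the gain. This removes the smoothing step that produces the $N^{-1/4}$ term in (1).

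## 2 Related Work

**Gaussian shrinkage.** Dominance for $J\ge3$ is due to Stein (1956) and James & Stein (1961); see Baranchik (1970) for a class containing the positive-part rule. In the Gaussian model, risk bounds of the shape used here are classical (Casella & Hwang, 1982; Donoho & Johnstone, 1995).

**Shrinkage without Gaussianity.** Shinozaki (1984) constructs dominating estimators, mainly for independent symmetric coordinates. Xu (1997) treats sign-invariant laws using second and third moments of the norm. Fathi et al. (2022) obtain risk bounds through Stein kernels and zero-bias transforms. McCormack & Hoff (2022) prove dominance for a growing number of independent components, and Hansen (2016) proves it for local asymptotic risk. We assume neither symmetry nor independence of coordinates, and we ask for the sample size at which the classical rule starts to dominate.

**Shrinkage toward auxiliary estimates.** Green & Strawderman (1991) combine an unbiased and a possibly biased estimator. Recent developments use machine-learning predictions (Li & Ignatiadis, 2025) and multiple data sources (Jing et al., 2026). The closest work to ours is Anonymous (2026), which is discussed further in Appendix A.

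## 3 Problem Setup and Preliminaries

Let $J\ge3$ and let $Y^{(1)},\dots,Y^{(N)}\in\mathbb R^J$ be simulated discounted payoff vectors. We use the assumption of Anonymous (2026).

**Assumption 1.** *The $Y^{(n)}$ are i.i.d. copies of a vector $Y$ with mean $\theta$, positive-definite covariance $\Sigma_Y$, and $\gamma_3:=\mathbb E\|\Sigma_Y^{-1/2}(Y-\theta)\|^3<\infty$.*

**Estimators.** The MC estimator is the sample mean $\hat\theta$, with covariance $\Sigma=\Sigma_Y/N$. For a target $\tilde\theta\in\mathbb R^J$ and a positive-definite matrix $\hat\Sigma$,

$$\hat\theta_{\rm NISE}=\tilde\theta+\Big(1-\frac{J-2}{W}\Big)_+(\hat\theta-\tilde\theta),\qquad W=(\hat\theta-\tilde\theta)^\top\hat\Sigma^{-1}(\hat\theta-\tilde\theta),$$

with $\hat\theta_{\rm NISE}=\tilde\theta$ if $W=0$. The target is deterministic; an independently trained target is covered by conditioning. We take $\hat\Sigma=\Sigma$ except in Theorem 4.

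**Risk.** Under the Mahalanobis loss, MC has risk $J$. Define the excess risk

$$\Delta=\mathbb E\big[(\hat\theta_{\rm NISE}-\theta)^\top\Sigma^{-1}(\hat\theta_{\rm NISE}-\theta)\big]-J.$$

We say that NISE *dominates* MC for a payoff law if $\Delta<0$ for every target. We also write

$$\lambda=(\theta-\tilde\theta)^\top\Sigma_Y^{-1}(\theta-\tilde\theta),\qquad \mathcal G=\frac{(J-2)^2}{N\lambda+J},\qquad \beta=\frac{\gamma_3}{J^{3/2}},\qquad \kappa=\frac J{J-2}.$$

Here $1<\kappa\le3$, and $\beta\ge1$ by Jensen's inequality.

## 4 Sharp Dominance Guarantees for NISE

### 4.1 Finite-sample dominance for every target

**Theorem 1.** *Under Assumption 1, set*

$$\eta=\frac{2\gamma_3}{(J-2)^{3/2}\sqrt N}+\frac{3\kappa}{N}.$$

*For every $N\ge1$ and every target, $\Delta\le-\mathcal G+(J-2)\eta$. If $\eta\le1$, then*

$$\Delta\le-(1-\eta)\,\frac{(J-2)^2}{N\lambda+J}.\tag{2}$$

*In particular, NISE dominates MC whenever $N\ge4\kappa^3\beta^2+6\kappa$.*

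The proof is in Appendix B.2. Theorem 1 implies (1), as shown in Appendix A, and strengthens it in two respects.

- **(i) Prediction accuracy.** The sign of (2) does not depend on $\lambda$. The best fixed combination of $\hat\theta$ and $\tilde\theta$, which requires knowing $\lambda$, gains $J^2/(N\lambda+J)$. NISE attains at least the fraction $(1-\eta)/\kappa^2$ of this gain.
- **(ii) Simulation budget.** Even for a perfect prediction, (1) is negative only if $N>147{,}456\,J\beta^2$. For $J=30$ and $\beta=5$, this exceeds $10^8$ paths. Theorem 1 certifies every prediction with $130$ paths.

### 4.2 The exact threshold in high dimension

Define the critical moment

$$\beta^*(N,J)=\inf\{\beta(Y):\ Y\text{ satisfies Assumption 1 in }\mathbb R^J\text{ and }\Delta\ge0\text{ for some target}\}.$$

Thus $\beta^*$ is the largest number such that $\beta<\beta^*$ guarantees dominance at budget $N$.

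**Theorem 2.** *There are absolute constants $N_0$ and $C$ such that, for all $N\ge N_0$ and $J\ge3$,*

$$1-CJ^{-1/10}\ \le\ \frac{\beta^*(N,J)-1}{\sqrt{N-1}}\ \le\ 1+CJ^{-1/2}.$$

*In particular, $\lim_{J\to\infty}\beta^*(N,J)=1+\sqrt{N-1}$ for every $N\ge N_0$.*

The proof, in Appendix B.3, identifies asymptotically extremal laws. Their ordinary payoffs have constant whitened norm, which uses one unit of $\beta$. The remaining $\beta-1$ is spent on a rare payoff that carries the MC estimate close to a distant, wrong target. Shrinkage then moves the estimate further from the truth. The spread of the other $N-1$ paths limits this damage and produces the term $\sqrt{N-1}$.

### 4.3 Optimality of the rate and the moment condition

**Theorem 3.** *Fix $J\ge3$.*

*(a) For every $N\ge1$ and $\beta_0>1$, there is a sequence of finitely supported payoff laws and targets along which $\beta\to\beta_0$ and*

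$$\lim\frac{\Delta}{\mathcal G}\ \ge\ -1+\frac{\beta_0-1}{500\sqrt N}.$$

*(b) There is a payoff law with positive-definite covariance and $\mathbb E\|Y\|^q<\infty$ for all $0<q<3$ such that $\sup_{\tilde\theta}\Delta/\mathcal G=+\infty$ for every $N\ge1$.*

The proof is in Appendix B.4. Theorems 1 and 3(a) show that $\beta^*(N,J)\asymp\sqrt N$ for all $N$ and $J$, with absolute constants. The failures in Theorem 3 occur at distant targets, where the excess risk is positive but small.

### 4.4 Dominance with an estimated covariance

**Theorem 4.** *Under Assumption 1, let $\delta>0$ satisfy $\eta_\delta:=(1+4\delta)\eta+6\kappa\delta<1$.*

*(a) If $\hat\Sigma$ is deterministic and $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$, then for every target*

$$\Delta\le-(1-\delta)(1-\eta_\delta)\,\mathcal G<0.$$

*(b) Let $N\hat\Sigma$ be the unbiased sample covariance of $M\ge2$ i.i.d. copies of $Y$, independent of the evaluation paths. With probability at least $1-14\gamma_3\delta^{-3/2}M^{-1/2}$, the excess risk conditional on this pilot sample satisfies the bound in (a) for all targets.*

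The proof is in Appendix B.5.

## 5 Conclusion

Under a finite third moment, positive-part James–Stein shrinkage dominates MC for every prediction at a budget of order $\gamma_3^2/J^3$. This order is optimal in every dimension, and the high-dimensional boundary is $N=1+(\beta-1)^2$ for $N\ge N_0$. Our argument gives no numerical value for $N_0$ and does not determine the exact threshold at fixed $J$. We also do not treat a covariance estimated from the evaluation paths, or the risk averaged over the pilot sample.

## A Discussions on Relevant References

**Anonymous (2026).** We take from this work the estimator, the assumption, and the plan of whitening and leaving one sample out, a standard device of Stein's method. That work smooths the shrinkage rule and bounds the resulting error by a constant independent of the target. We use Lemma 2 instead.

To see that Theorem 1 implies (1), put $s=\beta/\sqrt N$. The remainder in (1) is $4\sqrt6J^{5/4}\sqrt s$, and its first term is at least $\max(-\mathcal G,-J/2)$. This also gives the budget requirement quoted in Section 4.1. If $s\le1$, then $(J-2)\eta=2\sqrt\kappa Js+3J/N\le7Js$, which is below that remainder. If $s>1$, then (1) exceeds $3J$, whereas $\Delta\le3J$ always holds by (3) below.

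**Fathi et al. (2022); Xu (1997).** These papers allow dependent, non-Gaussian coordinates. The first requires a Stein kernel or a zero-bias transform, together with integrability of inverse norms. The second also works with third moments, but requires invariance under coordinatewise sign changes. Assumption 1 implies neither set of conditions.

## B Main Theoretical Results

**Notation.** Write $|\cdot|$ for the Euclidean norm and $a=J-2$. The constant $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. Set

$$\omega_i=\Sigma_Y^{-1/2}(Y^{(i)}-\theta),\qquad X_i=\frac{\omega_i}{\sqrt{aN}},\qquad \zeta_n=\sum_{i\le n}X_i,\qquad \xi_i=\frac{|\omega_i|^2}J,\qquad V_n=\frac1N\sum_{i\le n}\xi_i.$$

Put $\mu=\sqrt{N/a}\,\Sigma_Y^{-1/2}(\theta-\tilde\theta)$, $m=|\mu|$, $\zeta=\zeta_N$ and $z=\mu+\zeta$. Every $\mu\in\mathbb R^J$ corresponds to a target. With $X=X_N$ and $\xi=\xi_N$,

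$$\operatorname{Cov}X=\frac{I}{aN},\qquad |X|^2=\frac{\kappa\xi}N,\qquad \mathbb E\xi=1,\qquad \mathbb E\xi^{3/2}=\beta,\qquad \varepsilon:=N\mathbb E|X|^3=\frac{\kappa^{3/2}\beta}{\sqrt N}.$$

In particular, $\eta=2\varepsilon+3\kappa/N$, and $\mathbb E(u\cdot\zeta_n)^2\le1/a$ for every unit vector $u$ and $n\le N$. Define

$$f(v)=\frac1{\max(1,v)},\qquad \phi(x)=f(|x|^2),\qquad h(x)=-\phi(x)x,$$

so that $|h|^2\le\phi\le1$. Since $W=a|z|^2$, we have $\Sigma^{-1/2}(\hat\theta_{\rm NISE}-\theta)=\sqrt a\,(\zeta+h(z))$. Hence

$$D:=\frac\Delta a=\mathbb E\,\mathcal I,\qquad \mathcal I:=2\zeta\cdot h(z)+|h(z)|^2,\qquad \frac\Delta{\mathcal G}=(m^2+\kappa)D.\tag{3}$$

### B.1 Supporting Lemmas

**Lemma 1** (Increments of the shrinkage field). *Let $x,y\in\mathbb R^J$ and $w=y+x$.*

*(i) $|h(w)-h(y)|\le|x|\sqrt{\phi(y)\phi(w)}\le\phi(y)|x|(1+|x|)$.*

*(ii) There is a bounded vector field $\ell$ such that $|h(w)|^2\le|h(y)|^2+\ell(y)\cdot x+3\phi(y)|x|^2$.*

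*Proof.* Put $r=|y|$ and $s=|w|$.

(i) The first inequality is an equality if $r,s\le1$ or $r,s\ge1$. In the latter case it is the classical distance formula for inversion. If $s\le1\le r$, then

$$|x|^2-r^2|h(w)-h(y)|^2=(r^2-1)(1-s^2)\ge0,$$

and the remaining case is symmetric. The second inequality follows from $\max(1,r)\le\max(1,s)(1+|x|)$.

(ii) If $r\le1$, use $|h(w)|^2\le|w|^2$ and $\ell(y)=2y$. If $r>1$, let

$$Q(s)=r^{-2}-2r^{-3}(s-r)+3r^{-2}(s-r)^2.$$

For $s\ge1$,

$$\frac1{s^2}-\frac1{r^2}+\frac{2(s-r)}{r^3}=\frac{(s-r)^2}{r^2}\Big(\frac1{s^2}+\frac2{rs}\Big),$$

so $|h(w)|^2\le Q(s)$. For $s<1$, we have $|h(w)|^2\le1\le Q(1)\le Q(s)$, because $Q$ decreases on $[0,r]$. Now use $s-r\ge x\cdot y/r$ and $|s-r|\le|x|$, and take $\ell(y)=-2y/r^4$. □

**Lemma 2** (One-sided Taylor inequality). *For $w=y+x$, define $R(y,x)$ by*

$$x\cdot(h(w)-h(y))=-\phi(y)|x|^2+2(x\cdot h(y))^2+R(y,x).\tag{4}$$

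*Write $x=tu$ with $t\ge0$ and $|u|=1$. Then*

*(i) $R(y,x)\le t^3\phi(y)\sqrt{\phi(w)}\le t^3\phi(y)$;*

*(ii) $R(y,x)\le\phi(y)\big[t^3(u\cdot h(w))_++2t^2\big]$.*

*Proof.* Assume $t>0$. Let $b=u\cdot y$, $c=b+t$ and $p=|y-bu|$. Then $r^2:=|y|^2=b^2+p^2$ and $s^2:=|w|^2=c^2+p^2$, so $s^2-r^2=t(2c-t)$. From (4),

$$R=(\phi(y)-\phi(w))\,tc-2\phi(y)^2t^2b^2.\tag{5}$$

*Case 1: $r,s\le1$.* Here $R\le0$.

*Case 2: $r,s\ge1$.* Introduce the complex numbers $\mathsf y=b+ip$ and $\mathsf w=\mathsf y+t$. Since $\operatorname{Re}\mathsf y^{-1}=b/r^2$ and $\operatorname{Re}\mathsf y^{-2}=(2b^2-r^2)/r^4$, Equation (4) gives

$$R=-t\operatorname{Re}\Big(\frac1{\mathsf w}-\frac1{\mathsf y}+\frac t{\mathsf y^2}\Big)=-t^3\operatorname{Re}\frac1{\mathsf y^2\mathsf w}\le\frac{t^3}{r^2s}.$$

This is (i). Equation (5) gives

$$r^2R=2t^2\Big(\frac{c^2}{s^2}-\frac{b^2}{r^2}\Big)-\frac{t^3c}{s^2},\tag{6}$$

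which implies (ii) because $u\cdot h(w)=-c/s^2$.

*Case 3: $r<1<s$.* Since $c^2>b^2$ and $c>b$, we have $c>0$. Therefore $R=(1-s^{-2})tc-2t^2b^2$ increases when $p$ is raised, with $b,t$ fixed, until $r=1$. Let $s'\ge s$ be the new value of $s$. Case 2 gives $R\le t^3/s'\le t^3/s$, and (6) gives $R\le2t^2$.

*Case 4: $s<1<r$.* If $c\ge0$, then $R\le0$ by (5). If $c<0$, use $r^2-1\le r^2-s^2=t(t+2|c|)$ to obtain

$$r^2R=(r^2-1)t|c|-\frac{2t^2b^2}{r^2}\le t^3|c|+2t^2\Big(c^2-\frac{b^2}{r^2}\Big).$$

As $|c|<|b|$ and $s<1$, we have $c^2\le c^2/(c^2+p^2)\le b^2/r^2$. Thus $r^2R\le t^3|c|$. Both claims follow from $|c|=u\cdot h(w)\le1=\phi(w)$. □

From now on, $y$ denotes the random vector $\mu+\zeta_{N-1}$. It is independent of $X$, and $z=y+X$.

**Lemma 3** (Leave-one-out risk identity).

$$D=\mathbb E\Big[-2\kappa\phi(y)+\frac4a|h(y)|^2+|h(z)|^2+2NR(y,X)\Big].$$

*Proof.* By exchangeability and $\mathbb EX=0$, we have $\mathbb E[\zeta\cdot h(z)]=N\,\mathbb E[X\cdot(h(y+X)-h(y))]$. Insert (4) and use $\operatorname{Cov}X=I/(aN)$. □

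**Lemma 4** (High-dimensional estimates). *Let $n\le N$.*

*(i) $\mathbb E\big||\zeta_n|^2-V_n\big|\le CJ^{-1/2}$.*

*(ii) For a deterministic vector $v\ne0$ and any random variable $Z\in[0,1]$,*

$$|v|^2\,\mathbb E[\phi(v+\zeta_n)Z]\le\mathbb EZ+CJ^{-1/2}.$$

*In particular, $\mathbb E\sqrt{\phi(v+\zeta_n)}\le C/|v|$.*

*Proof.* (i) We have $|\zeta_n|^2=\kappa V_n+2\sum_{i<l\le n}X_i\cdot X_l$. The products are centered and uncorrelated, with variance $J/(aN)^2$. The expectation in question is thus at most $2/a+\sqrt{2J}/a$.

(ii) Put $u=v/|v|$. Then

$$|v|\le|v+\zeta_n|+|u\cdot\zeta_n|\le\max(1,|v+\zeta_n|)\,(1+|u\cdot\zeta_n|).$$

So $|v|^2\phi(v+\zeta_n)\le(1+|u\cdot\zeta_n|)^2$, and $\mathbb E(u\cdot\zeta_n)^2\le1/a$ gives the claim. □

The next two lemmas treat near and distant targets separately.

**Lemma 5** (Near targets). *There are absolute constants $c_0>0$ and $N_0\ge50$ such that, if $N\ge N_0$ and $\beta\le1+\sqrt N$, then for every $\mu$,*

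$$D\le-\frac{c_0}{1+m^2}+C(1+m)^3J^{-1/2}.$$

*Proof. Step 1: reduction to a scalar problem.* Put $k=m^2$, $T=k+V_N$ and

$$F_k(v)=vf(v)^2-2(v-k)f(v)=\begin{cases}2k-v,&0\le v\le1,\\(2k+1)/v-2,&v\ge1.\end{cases}$$

Since $\zeta\cdot z=|z|^2-k-\mu\cdot\zeta$, we have $\mathcal I=F_k(|z|^2)+2\phi(z)\,\mu\cdot\zeta$. The function $F_k$ is $(1+2k)$-Lipschitz. Moreover, $\mathbb E|\mu\cdot\zeta|\le m/\sqrt a$, so Lemma 4(i) gives $\mathbb E\big||z|^2-T\big|\le C(1+m)J^{-1/2}$. Hence

$$D\le\mathbb EF_k(T)+C(1+m)^3J^{-1/2}.$$

It remains to prove $\mathbb EF_k(T)\le-c_0/(1+k)$ for all large $N$ and all i.i.d. $\xi_i\ge0$ with mean one and $\mathbb E\xi^{3/2}=\beta\le1+\sqrt N$. This statement does not involve $J$.

*Step 2: size biasing.* Let $\xi'$ be an independent copy of $\xi$. Since $f$ is nonincreasing,

$$\mathbb E[V_Nf(T)]=\mathbb E[\xi'f(k+V_{N-1}+\xi'/N)]\ge\mathbb E[\xi'f(T+\xi'/N)].$$

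For $s\ge0$ and $\bar v=\max(1,v)$, the inequality $\bar v+s\ge2\sqrt{\bar vs}$ gives

$$f(v+s)\ge\frac1{\bar v}-\frac s{\bar v(\bar v+s)}\ge f(v)-\frac{\sqrt s}2f(v)^{3/2}.$$

Consequently,

$$\mathbb EF_k(T)\le\mathbb E\Big[Tf(T)^2-2f(T)+\frac\beta{\sqrt N}f(T)^{3/2}\Big].\tag{7}$$

If $k\ge4$ and $N\ge4$, then $T\ge4$ and $\beta/\sqrt N\le3/2$. The right side of (7) is then at most $-\frac14\mathbb E\,T^{-1}\le-1/(4(1+k))$.

*Step 3: $k\le4$.* If the claim failed, there would be budgets $N\to\infty$, admissible laws, and $k_N\to k\in[0,4]$ with $\liminf\mathbb EF_{k_N}(k_N+V_N)\ge0$. Now

$$\mathbb EV_N^{3/2}=\mathbb E[\xi V_N^{1/2}]\le\mathbb E\big[\xi\big(V_{N-1}^{1/2}+(\xi/N)^{1/2}\big)\big]\le1+\beta/\sqrt N\le3.$$

By tightness and uniform integrability, a subsequence of $k_N+V_N$ converges in law to some $T_\infty$ with mean $k+1$. The integrands in (7) are bounded and continuous, and $|F_{k_N}-F_k|\le2|k_N-k|$. Since $\limsup\beta/\sqrt N\le1$, we obtain

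$$0\le\mathbb EF_k(T_\infty)\le\mathbb EH(T_\infty),\qquad H(v)=\begin{cases}v-1,&v\le1,\\v^{-3/2}-v^{-1},&v\ge1.\end{cases}$$

The function $H$ is strictly negative except at $1$. Thus $T_\infty=1$ almost surely, which forces $k=0$. But $F_0(1)=-1$, a contradiction. □

**Lemma 6** (Distant targets). *Let $N\ge50$ and $d:=(\beta-1)/\sqrt{N-1}\le1$. For $m\ge1$,*

$$m^2D\le-1+d+C\rho,\qquad \rho:=m^{-1}+J^{-1/2}.$$

*Proof.* Put $n=N-1$, $\nu=n/N$ and $\bar\xi=n^{-1}\sum_{i\le n}\xi_i$, so that $V_n=\nu\bar\xi$. The hypothesis gives $\beta\le2\sqrt N$ and $\varepsilon\le C$.

*Step 1: the leading term.* Since $2\kappa-4/a=2$ and $|h|^2\le\phi$, Lemma 3 gives

$$D\le-2\mathbb E\phi(y)+\mathbb E\phi(z)+2N\mathbb ER(y,X).$$

By Jensen's inequality, $\mathbb E\phi(y)\ge1/(1+\mathbb E|y|^2)\ge1/(m^2+4)$. Lemma 4(ii) bounds $\mathbb E\phi(z)$, and so

$$m^2D\le-1+2Nm^2\,\mathbb ER(y,X)+C\rho.\tag{8}$$

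*Step 2: the remainder for a fixed increment.* If $|x|\le m/2$, then $|\mu+x|\ge m/2$. Apply Lemma 2(i), then both statements of Lemma 4(ii), with $Z=\sqrt{\phi(y+x)}$ in the first. This gives

$$m^2\,\mathbb ER(y,x)\le C\rho|x|^3.\tag{9}$$

If $|x|>m/2$, then $|x|^2\le2|x|^3/m$. With $u=x/|x|$, Lemmas 2(ii) and 4(ii) give

$$m^2\,\mathbb ER(y,x)\le|x|^3\big[\mathbb E(u\cdot h(y+x))_++C\rho\big].\tag{10}$$

To bound this expectation, define

$$G(v)=\sup_{c\ge0}\frac c{\max(1,c^2+v)}=\begin{cases}\sqrt{1-v},&0\le v\le1/2,\\1/(2\sqrt v),&v\ge1/2.\end{cases}$$

The function $G$ is nonincreasing and $1$-Lipschitz. Replacing $1$ by $\nu$ in the maximum and rescaling $c$ shows that $G(\nu v)\le\nu^{-1/2}G(v)$.

Let $P$ be the orthogonal projection onto the span of $\mu$ and $x$. Then $|y+x|^2\ge(u\cdot(y+x))^2+|(I-P)\zeta_n|^2$, and $\mathbb E|P\zeta_n|^2\le2/a$. By Lemma 4(i),

$$\mathbb E(u\cdot h(y+x))_+\le\mathbb EG\big(|\zeta_n|^2-|P\zeta_n|^2\big)\le\nu^{-1/2}\,\mathbb EG(\bar\xi)+C\rho.$$

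Let $\mathcal L=\{|X|>m/2\}=\{\xi>Nm^2/(4\kappa)\}$. Integrating (9) and (10) over $X$ yields

$$2Nm^2\,\mathbb ER(y,X)\le\kappa^{3/2}\,\frac{\mathbb E[\xi^{3/2};\mathcal L]}{\sqrt n}\;\mathbb E[2G(\bar\xi)]+C\rho.\tag{11}$$

*Step 3: the contribution of the other paths.* For $v\ge0$,

$$2G(v)\le1-\tfrac12(v-1)+\tfrac34(v-1)^2.\tag{12}$$

For $v=r^2\ge1/2$, this follows from $r^{-1}-1+\frac12(r^2-1)=(r-1)^2(\frac12+\frac1r)$ and $\frac12+\frac1r\le\frac34(r+1)^2$. For $v\le1/2$, put $q=1-v$ and use $2\sqrt q\le\frac45+\frac54q\le1+\frac12q+\frac34q^2$.

Replacing each $\xi_i$ by $\min(\xi_i,N)$ can only increase $G(\bar\xi)$. The truncated variables have mean $1-b$, where $b=\mathbb E(\xi-N)_+\le1$. Applying (12) to their average and using $\frac12b+\frac34b^2\le\frac54b$ gives

$$\mathbb E[2G(\bar\xi)]\le1+\mathbb E\Gamma(\xi),\qquad \Gamma(v)=\tfrac54(v-N)_++\frac3{4n}\big(\min(v,N)-1\big)^2.$$

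Define

$$\Lambda(v)=v^{3/2}-\tfrac32v+\tfrac12=(\sqrt v-1)^2\big(\sqrt v+\tfrac12\big)\ge0,$$

so that $\mathbb E\Lambda(\xi)=\beta-1$. We claim that $\Gamma\le\Lambda/\sqrt n$. On $[0,N]$, the inequality $(r+1)^2\le(r+2)(r+\frac12)$ with $r=\sqrt v$ gives

$$\Gamma\le\frac{3(\sqrt{n+1}+2)}{4n}\,\Lambda\le\frac\Lambda{\sqrt n},$$

because $n\ge49$. On $(N,\infty)$ we have $\Lambda'/\sqrt n\ge\frac32(1-\frac17)>\frac54=\Gamma'$. This proves the claim. Directly from its definition, $\Gamma$ also satisfies $\Gamma(v)\le\frac54v$ for $v\ge1$.

*Step 4: dividing the third moment.* Let

$$d_1=\frac{\mathbb E[\Lambda(\xi);\mathcal L^c]}{\sqrt n},\qquad d_2=\frac{\mathbb E[\Lambda(\xi);\mathcal L]}{\sqrt n},\qquad d_1+d_2=d.$$

On $\mathcal L$ we have $\xi\ge1$, and $\mathbb E[\xi;\mathcal L]\le2\sqrt\kappa\,\beta/(m\sqrt N)\le C/m$. Therefore

$$\frac{\mathbb E[\xi^{3/2};\mathcal L]}{\sqrt n}\le d_2+\frac Cm,\qquad \mathbb E[2G(\bar\xi)]\le1+d_1+\frac Cm.$$

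Since $\kappa^{3/2}=1+O(1/J)$ and $d_2\le1$, the right side of (11) is at most $d_2(1+d_1)+C\rho\le d+C\rho$. Substitute this into (8). □

**Lemma 7** (A rare payoff directed at the target). *Let $B_i$ be independent and uniform on $\{-1,1\}^J$. Put*

$$\zeta^\circ=(aN)^{-1/2}\sum_{i<N}B_i,\qquad g(w)=w_1\phi(w),\qquad q(c)=\mathbb Eg(ce_1+\zeta^\circ).$$

*(i) For $\beta_0>1$ and $c>0$, there is a sequence of finitely supported laws and targets with $\beta\to\beta_0$ and*

$$\frac\Delta{\mathcal G}\to-1+\frac{2\kappa^{3/2}(\beta_0-1)}{\sqrt N}\,q(c).$$

*(ii) If $\mathbb E|U|^2\le3$, then $\mathbb Eg(100e_1+U)\ge10^{-3}$. In particular, $q(100)\ge10^{-3}$.*

*Proof.* (i) Here $N,J,\beta_0,c$ are fixed, constants may depend on them, and $A\to\infty$. Let $Y=-Ae_1$ with probability $p=(\beta_0-1)J^{3/2}A^{-3}$, and let $Y$ be uniform on $\{-1,1\}^J$ otherwise. Then $\theta=O(A^{-2})$, the matrix $\Sigma_Y$ is diagonal and tends to $I$, and $\beta\to\beta_0$. Set $\alpha=A/\sqrt{aN(\Sigma_Y)_{11}}$ and $\mu=(\alpha+c)e_1$. We split $m^2\mathbb E\mathcal I$ by the number of samples equal to $-Ae_1$.

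Given no such sample, $\zeta$ is bounded, its mean is $O(A^{-2})$, and its second-moment matrix tends to $I/a$. A Taylor expansion at $\mu$, as in Stein (1956), gives

$$\mathcal I=-\frac{2\,e_1\cdot\zeta}m+\frac{1-2|\zeta|^2+4(e_1\cdot\zeta)^2}{m^2}+O(m^{-3}).$$

The contribution tends to $1-2J/a+4/a=-1$.

Exactly one such sample occurs with probability $Np(1+o(1))$. Given this event, $z$ is bounded and converges in law to $ce_1+\zeta^\circ$, and $\mathcal I=2\alpha g(z)+O(1)$. The contribution is $2Np\alpha^3q(c)+o(1)$, where $Np\alpha^3\to\kappa^{3/2}(\beta_0-1)/\sqrt N$.

Two or more such samples occur with probability $O(A^{-6})$, and $\mathcal I=O(A)$. This contribution vanishes. Equation (3) completes the proof.

(ii) We have $\mathbb P(|U|>50)\le0.0012$. If $|U|\le50$, then $g(100e_1+U)\ge50/150^2$, and $g\ge-1$ always. The expectation is at least $0.9988/450-0.0012>10^{-3}$. □

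### B.2 Proof of Theorem 1

Define

$$\psi(v)=\begin{cases}1+(1+4/a)(1-v),&0\le v\le1,\\1/v,&v\ge1.\end{cases}$$

This function is convex and decreasing, and it satisfies $\psi\ge f$ and

$$\psi(|y|^2)=2\kappa\phi(y)-(1+4/a)|h(y)|^2.$$

Lemma 1(ii) gives $\mathbb E|h(z)|^2\le\mathbb E[|h(y)|^2+3\kappa\phi(y)/N]$. Lemma 2(i) gives $2N\mathbb ER(y,X)\le2\varepsilon\,\mathbb E\phi(y)$. Hence, by Lemma 3,

$$D\le-\mathbb E\psi(|y|^2)+\eta\,\mathbb E\phi(y).$$

Since $\mathbb E|y|^2\le m^2+\kappa$ and $\kappa\ge1$, Jensen's inequality gives $\mathbb E\psi(|y|^2)\ge1/(m^2+\kappa)=\mathcal G/a$. Using $\phi\le1$ proves the additive bound. Using $\phi(y)\le\psi(|y|^2)$ proves (2).

Finally, put $b=\kappa^{3/2}\beta$. The condition $\eta<1$ is equivalent to $\sqrt N>b+\sqrt{b^2+3\kappa}$. The square of the right side is strictly less than $4b^2+6\kappa$. □

### B.3 Proof of Theorem 2

*Lower bound.* Take $c_0,N_0$ from Lemma 5. Let $N\ge N_0$ and $d=(\beta-1)/\sqrt{N-1}\le1$. Put $K=c_1J^{1/10}$ for a small absolute constant $c_1$, and suppose first that $K\ge1$.

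If $m\le K$, then $(1+m^2)(1+m)^3J^{-1/2}\le32c_1^5$. Lemma 5 gives $D<0$ provided $c_1$ is small enough. If $m>K$, Lemma 6 gives $m^2D\le-1+d+CJ^{-1/10}$. Thus NISE dominates MC whenever $d<1-CJ^{-1/10}$.

If $K<1$, the lower bound holds for any $C\ge1/c_1$, because $\beta^*\ge1$.

*Upper bound.* Lemma 7(i) shows that

$$\beta^*-1\le\frac{\sqrt N}{2q(c)}\qquad\text{whenever }q(c)>0.\tag{13}$$

Take $c=\sqrt\nu$, where $\nu=(N-1)/N\ge1/2$, and put $w=ce_1+\zeta^\circ$. For sign vectors $\xi_i\equiv1$, so Lemma 4(i) and $\mathbb E|e_1\cdot\zeta^\circ|\le a^{-1/2}$ give $\mathbb E\big||w|^2-2\nu\big|\le CJ^{-1/2}$. Since $f$ is $1$-Lipschitz and $f(2\nu)=1/(2\nu)$,

$$q(c)\ge\sqrt\nu\,\mathbb Ef(|w|^2)-a^{-1/2}\ge\frac{1-CJ^{-1/2}}{2\sqrt\nu}.$$

For $J$ above an absolute constant, (13) gives $\beta^*-1\le\sqrt{N-1}\,(1+CJ^{-1/2})$. For the remaining $J$, use (13) with $c=100$ and enlarge $C$. □

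### B.4 Proof of Theorem 3

Part (a) is Lemma 7 with $c=100$.

For (b), let $Y$ have independent coordinates, with $Y_2,\dots,Y_J$ uniform signs. For $k\ge1$, let $Y_1$ take each of the values $\pm k!$ with probability $p_k\propto k/(k!)^3$. All moments of order below three are finite.

Fix $N$ and let $k\to\infty$; constants may now depend on $N$ and $J$. Take $\mu=me_1$ with $m=100+k!/\sqrt{aN\operatorname{Var}Y_1}$. Then $m^3p_k\asymp k$ and $m^2p_k\to0$. Equation (3) needs only second moments, and substituting $\zeta=z-\mu$ in it gives

$$\mathcal I\ge-2+2m\,g(z),\qquad |g(z)|\le\min(1,1/|z|).$$

Call a sample *large* if $|Y_1|\ge k!$, which has probability $O(p_k)$. We split $m^2\mathbb E\mathcal I$ over four events.

1. *No sample is large.* On this event $\zeta$ is symmetric and $|\zeta|=o(m)$ uniformly. The term $\zeta\cdot h(\mu)$ has mean zero, and Lemma 1(i) gives $|h(z)-h(\mu)|\le2|\zeta|/m^2$ for large $k$. The contribution is at least $-4\mathbb E|\zeta|^2\ge-12$.
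2. *At least two samples are large.* The contribution is at least $-O(m^3p_k^2)=-o(1)$.
3. *Exactly one is large, and its first coordinate is not $-k!$.* For large $k$ we have $|z|\ge m$, so $\mathcal I\ge-4$. The contribution is at least $-O(m^2p_k)=-o(1)$.
4. *Exactly one is large, and its first coordinate is $-k!$.* This event has probability $Np_k(1-o(1))$. On it, $z=100e_1+U$. Conditioning the other first coordinates to be small preserves their independence and symmetry and lowers their variances. Thus $U$ has conditional second moment at most $\kappa\le3$. By Lemma 7(ii), the contribution is at least $Np_km^2(m/500-2)(1-o(1))$, which tends to infinity.

Hence $\Delta/\mathcal G=(m^2+\kappa)D\to\infty$. □

### B.5 Proof of Theorem 4

(a) The hypothesis $\eta_\delta<1$ forces $\delta<1/6$. Let $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$, so that $\|S-I\|_{\rm op}\le\delta$. For any vector $v$, write $\check v=S^{-1/2}v$. Now $W=a|\check z|^2$, and leaving one sample out gives

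$$\frac\Delta a=2N\,\mathbb E\big[\check X^\top S\,(h(\check z)-h(\check y))\big]+\mathbb E\big[h(\check z)^\top S\,h(\check z)\big].$$

Set $\check\kappa=N\mathbb E|\check X|^2$ and $\check\varepsilon=N\mathbb E|\check X|^3$. Then

$$\frac\kappa{1+\delta}\le\check\kappa\le\frac\kappa{1-\delta},\qquad \check\varepsilon\le\frac\varepsilon{(1-\delta)^{3/2}},\qquad N\operatorname{Cov}\check X\preceq\frac I{a(1-\delta)}.$$

By Lemma 1(i), replacing $S$ by $I$ in the first term costs at most $2\delta(\check\kappa+\check\varepsilon)\mathbb E\phi(\check y)$. Apply Lemma 2(i) to the resulting term, and $S\preceq(1+\delta)I$ with Lemma 1(ii) to the second term. This gives

$$\frac\Delta a\le\mathbb E\Big[-2(1-\delta)\check\kappa\,\phi(\check y)+\Big(1+\delta+\frac4{a(1-\delta)}\Big)|h(\check y)|^2+(1+\delta)\Big(2\check\varepsilon+\frac{3\check\kappa}N\Big)\phi(\check y)\Big].$$

For $\delta\le1/5$ we have

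$$\frac{1-\delta}{1+\delta}\ge1-2\delta,\qquad \frac4{1-\delta}\le4+5\delta,\qquad \frac{1+\delta}{(1-\delta)^{3/2}}\le1+4\delta.$$

Together with $|h|^2\le\phi$ and $4\kappa+1+5/a\le6\kappa$, these inequalities yield

$$\frac\Delta a\le-\mathbb E\psi(|\check y|^2)+\eta_\delta\,\mathbb E\phi(\check y)\le-(1-\eta_\delta)\,\mathbb E\psi(|\check y|^2).$$

Jensen's inequality and $\mathbb E|\check y|^2\le(m^2+\kappa)/(1-\delta)$ prove (a).

(b) Let $\omega_i'$ be the whitened pilot vectors. Put $L=\lfloor M/2\rfloor\ge M/3$ and

$$H_i=\tfrac12(\omega'_{2i}-\omega'_{2i-1})(\omega'_{2i}-\omega'_{2i-1})^\top,\qquad i\le L.$$

These matrices are independent with mean $I$. The matrix $S$ is the average of $L^{-1}\sum_iH_i$ over all permutations of the pilot sample, as in Hoeffding (1963). We use the usual symmetrization argument for an inequality of the type in von Bahr & Esseen (1965). With independent uniform signs $r_i$ and the Frobenius norm, convexity gives

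$$\mathbb E\|S-I\|_F^{3/2}\le\Big(\frac2L\Big)^{3/2}\mathbb E\Big\|\sum_ir_iH_i\Big\|_F^{3/2}\le\Big(\frac2L\Big)^{3/2}\mathbb E\Big(\sum_i\|H_i\|_F^2\Big)^{3/4}\le\frac{\mathbb E|\omega_2'-\omega_1'|^3}{\sqrt L}.$$

The last expression is at most $8\gamma_3/\sqrt L\le14\gamma_3/\sqrt M$. By Markov's inequality, $\|S-I\|_{\rm op}\le\delta$ with the stated probability. This event does not depend on the target, and (a) applies conditionally on the pilot sample. □
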